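# SEQUENTIAL QUADRATIC PROGRAMMING: THE COMPLEXITY OF A STRONGLY REGULAR STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of one step of sequential quadratic programming with an indefinite Hessian, under linear independence and the strong second-order sufficient condition. We assume that a stationary point of the subproblem is known for perturbed data, and that it continues along a branch satisfying these conditions as the perturbation is removed. If the stationary point stays unique in a given ball, computing the step is polynomially equivalent to the sink-of-verifiable-line problem. That problem is intractable under cryptographic assumptions, and is at least as hard as the P-matrix linear complementarity problem. Hardness holds with bound constraints, at most two negative eigenvalues, and a single stationary point that depends nonexpansively on the linear term over a ball exponentially larger than the initial residual. It holds even for the task of reducing that residual. Without the uniqueness hypothesis, finding the end of the branch is PSPACE-complete. Data are written in binary, and the hard instances are exponentially ill conditioned.

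**Key words.** nonlinear programming, Newton's method, quadratic programming, strong regularity, computational complexity

**AMS subject classifications.** 90C55, 90C20, 90C60, 68Q17

## 1. Introduction.

**1.1. The quadratic subproblem.** Consider the nonlinear program

$$(P)\qquad \min f(x)\ ;\ g(x)\ll0,$$

where $z\ll0$ means that the components of $z$ in a set $I$ are nonpositive and the others vanish. At an iterate $x$, sequential quadratic programming forms the problem

$$Q(c,b)\qquad \min_d\ c^Td+\tfrac12d^TMd\ ;\ b+Ad\ll0,$$

with $c=\nabla f(x)$, $b=g(x)$, $A=g'(x)$, and $M$ the Hessian of the Lagrangian. A point $d$ is *stationary* if, for some multiplier $\mu$,

$$c+Md+A^T\mu=0,\qquad b+Ad\ll0,\qquad \mu_I\ge0,\qquad \mu^T(b+Ad)=0.\tag{1}$$

The matrix $M$ is usually indefinite, and Bonnans and Launay [5] show that the global minimizer can then be a very poor step. Their algorithm asks only for a stationary point, after penalizing the displacement by $\frac\alpha2\|d\|^2$. They obtain quadratic convergence by selecting the stationary point of least norm. Such results count iterations. We ask whether an iteration can be carried out efficiently when the theory guarantees that it is well defined and stable.

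**1.2. Strong regularity.** Let $I^*$ consist of the equality constraints and the inequalities with positive multiplier. We call a stationary point *regular* if the active rows of $A$ are linearly independent and

$$e^TMe>0\quad\text{for all }e\in\ker A_{I^*}\setminus\{0\}.\tag{2}$$

Condition (2) is the strong second-order sufficient condition used in [5]. The following result is due to Robinson [19].

THEOREM 1.1. *Let $\bar d$ be a regular stationary point of $Q(\bar c,\bar b)$. For $(c,b)$ near $(\bar c,\bar b)$, problem $Q(c,b)$ has exactly one stationary point near $\bar d$. This point and its multiplier are Lipschitz functions of $(c,b)$.*

Kantorovich-type theorems for Newton's method rest on this property (Josephy [17], Dontchev and Rockafellar [8]). The point $d=0$ is stationary for the subproblem perturbed by the current residual. One assumes that the residual is small compared with the neighborhoods of Theorem 1.1, so that the perturbation can be removed. This leads to two computational problems.

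BRANCH. Given rational $M$, $A$, $(c^0,b^0)$, $(c^1,b^1)$ and $d^0$, set $(c^\tau,b^\tau)=(1-\tau)(c^0,b^0)+\tau(c^1,b^1)$. It is promised that there is a continuous map $d(\cdot)$ on $[0,1]$, with $d(0)=d^0$, such that $d(\tau)$ is a regular stationary point of $Q(c^\tau,b^\tau)$. Compute $d(1)$.

STEP. This is the same problem, with a rational closed ball as additional input. It is also promised that, for each $\tau$, $d(\tau)$ lies in the ball and is the only stationary point there.

By Theorem 1.1, the map $d(\cdot)$ is determined by $d^0$.

**1.3. Complexity.** We use the Turing model with binary data. Convex quadratic programs are solvable in polynomial time [18], whatever their conditioning. For nonconvex ones, finding a local minimizer is NP-hard [2], even with two negative eigenvalues [21]. Fearnley, Goldberg, Hollender, and Savani [12], building on [11], proved that finding a stationary point over a box is complete for the class CLS. This remains true with small coefficients [7]. Following homotopy paths for fixed points and equilibria is PSPACE-complete [14]. None of these results provides uniqueness or regularity of the stationary points. Methods such as that of Gould and Robinson [15] are designed so that the indefinite subproblem need not be solved.

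Our reference problem comes from [1], [4].

SVL (sink of verifiable line). Given Boolean circuits $S$ and $V$, a string $s_0$, and an integer $L$ in binary, set $s_{i+1}=S(s_i)$. It is promised that, for $0\le i\le L$, $V(i,s)=1$ iff $s=s_i$. Compute $s_L$.

SVL has no polynomial algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [4]. Linear complementarity with a P-matrix, and finding the sink of a unique sink orientation, both reduce to finding the end of a single path along which an integer potential increases [13]. That promise problem reduces to SVL: let $s_i$ record $i$ and the last vertex of potential at most $i$.

**1.4. Our contribution.** We prove that STEP is polynomially equivalent to SVL and that BRANCH is PSPACE-complete. The hard instances of STEP have only bound constraints and exactly one stationary point. Thus the step of least norm, the global minimizer, and an arbitrary stationary point all coincide. To our knowledge, no hardness result was known for quadratic programs with a unique stationary point, even without stability or a warm start. Hardness extends to inexact steps, and to any prescribed bounded range of the penalization $\alpha$.

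These results concern the region of Kantorovich-type theorems, not the asymptotic behavior on one fixed problem. Close enough to a regular solution, $I^*$ can be identified [10], and the step becomes a convex program. We show that the step can be intractable before this happens, although it is already unique and stable.

Several tools are borrowed. Hiding a valley in the plane goes back to Vavasis [20], and Hubáček and Yogev [16] build one from a verifiable line. Bennett's pebbling [3] is applied to SVL in [1], [4]. The averaging argument of Lemma 3.1 is from [6]. Quadratic gates with decreasing weights, whose errors carry derivatives backward, are from [12].

The new difficulty is that such gates create negative curvature at their kinks, which destroys (2) and with it uniqueness. We arrange the valley so that its corners are driven by a function of one variable. Two small linear terms, of different orders, then make every relevant kink convex. All stationary points become regular, and uniqueness follows from connectedness.

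## 2. The complexity of the step.

Let $q$ be a quadratic function with Hessian $M$, and let $B$ be a box. Boxes are compact with nonempty interior, and $\|\cdot\|$ is the Euclidean norm. Consider

$$Q_\alpha(y)\qquad \min_d\ q(d)+\frac\alpha2\|d\|^2-y^Td\ ;\ d\in B.$$

With $N_B$ the normal cone, the residual of $d\in B$ is

$$\operatorname{res}_\alpha(d):=\operatorname{dist}\big(0,\nabla q(d)+\alpha d+N_B(d)\big).$$

It is the least $\|y\|$ for which $d$ is stationary in $Q_\alpha(y)$. We write $e^1$ for the first coordinate vector.

THEOREM 2.1. *From an instance of* SVL *and a rational $\varepsilon\in(0,\frac12]$, one can construct in polynomial time a quadratic $q$ and a box $B\ni0$, of diameter at most $2$, with the following properties for every $\alpha\in[0,1/\varepsilon]$.*

(i) *$M$ has at most two negative eigenvalues.*

(ii) *For $\|y\|\le1/\varepsilon$, $Q_\alpha(y)$ has exactly one stationary point. This point is regular, and is a Lipschitz function of $y$ with constant $1/(1+\alpha)$.*

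(iii) *The point $0$ is stationary for $Q_\alpha(-e^1)$, and $\operatorname{res}_\alpha(0)=1$.*

(iv) *From any rational $d\in B$ with $\operatorname{res}_\alpha(d)\le1-\varepsilon$, one can compute $s_L$ in polynomial time.*

Note that $\varepsilon$ may be exponentially small. If $(P)$ is the minimization of $q$ over $B$, then $Q_\alpha(0)$ is the subproblem of [5] at $x=0$, and Newton's method converges in one step.

THEOREM 2.2. (i) STEP *and* SVL *reduce to each other in polynomial time.*

(ii) BRANCH *is solvable in polynomial space. It is PSPACE-hard, even for bound constraints and at most three negative eigenvalues.*

*Remark* 2.1. For (iv) to express hardness, $\|M\|$ must be large. Take $\alpha=0$. By (ii) and (iii), $q(0)-\min_Bq\le1$. Projected gradient iterates from $0$, with stepsize $1/\|M\|$, therefore satisfy $\sum_{k\ge1}\operatorname{res}_0(d^k)^2\le8\|M\|$. So $O(\|M\|)$ iterations halve the residual. Unless SVL is easy, no method with polynomial dependence on the size of the data can replace $\|M\|$ by a power of $\log\|M\|$, as one can in the convex case.

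We prove the upper bounds here and the lower bounds in §5. A continuous selection of finitely many affine maps on a convex set is Lipschitz, with the largest of their constants. We use this fact several times.

*Proof of the upper bounds in Theorem* 2.2. (a) Let $J$ be a set of constraints for which the linear system

$$c^\tau+Md+A_J^T\mu_J=0,\qquad b^\tau_J+A_Jd=0$$

is nonsingular. Its solution, completed by zero multipliers outside $J$, is an affine function $(d^J(\tau),\mu^J(\tau))$. By regularity and Theorem 1.1, the branch $(d(\tau),\mu(\tau))$ is a continuous selection of these functions.

Call $\tau$ *critical* if it is a root of some $\mu^J_i$ that is not identically zero. By Cramer's rule we can compute an integer $\Lambda$, of polynomial size, with two properties: all $\mu_i^J$ are $\Lambda$-Lipschitz, and their nonzero values at critical points have modulus at least $1/\Lambda$. Set $L=3\Lambda^2$ and $\tau_k=k/L$.

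(b) We compute $d(\tau_{k+1})$ from $d(\tau_k)$. Let $J$ consist of the equalities and the inequalities with $\mu_i(\tau_k)>1/(2\Lambda)$. Multipliers vary by at most $1/(3\Lambda)$ on $[\tau_k,\tau_{k+1}]$, so these constraints are active at $\tau_{k+1}$. If the interval contains a critical point, then $J$ equals $I^*$ at that point, and $M$ is positive definite on $\ker A_J$.

If $M$ is not positive definite on $\ker A_J$, the interval therefore contains no critical point. Then $I^*$ is constant on it, and we replace $J$ by $I^*$. In both cases, imposing $J$ as equalities in $Q(c^{\tau_{k+1}},b^{\tau_{k+1}})$ gives a strictly convex program whose solution is $d(\tau_{k+1})$. It is solvable in polynomial time [18].

(c) The points $d(\tau_k)$ have polynomial size, so iterating (b) solves BRANCH in polynomial space. For STEP, let $s_k$ be a canonical encoding of $(k,d(\tau_k))$. The circuit $S$ performs (b). The circuit $V$ checks the encoding, the solvability of (1) in $\mu$, and membership in the ball. □

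## 3. A piecewise linear function with a hidden valley.

Let $r\in\{1,2\}$ and $N=2^\ell\ge4$. A *family of paths* is a nonempty finite set $\mathcal G$ of maps $\gamma:[0,N]\to[0,N]^r$ with the following properties:

- Each $\gamma$ is 1-Lipschitz for $\|\cdot\|_\infty$, is integer valued at integers, and is affine between consecutive integers.
- Distinct paths satisfy $\|\gamma(t)-\gamma'(t)\|_\infty\ge10$ for all $t$.

The family is given by a Boolean circuit that recognizes its *nodes* $(k,\gamma(k))$, $k=0,\dots,N$. It is *simple* if $r=1$ and it consists of a single path with $\gamma(0)=0$. We set

$$v=(t,h)\in\Omega:=[0,N]\times[-1,N+1]^r,\qquad \eta:=1/400.$$

A *network* is a list of gates

$$z_j=a_j^+,\qquad a_j=a_j^0+u_j^Tv+\sum_{i<j}W_{ji}z_i,\qquad j=1,\dots,m,$$

with rational coefficients. A *signal* is an affine expression in $(v,z)$. Evaluating the gates makes each signal a function of $v$. Gate $j$ is *on* at $v$ if $a_j(v)>\eta$, and *off* if $a_j(v)<-\eta$.

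A *slope vector* at $v$ is any $\theta\in[0,1]^m$ with $\theta_j=1$ for the gates that are on and $\theta_j=0$ for those that are off. Given $\theta$, the formal gradient $D=(D_t,D_h)$ of a signal is defined by linearity and the rule $Dz_j=\theta_jDa_j$.

LEMMA 3.1. *Let $\varphi:\Omega\to\mathbb R$ be $100$-Lipschitz for $\|\cdot\|_\infty$. Suppose that a Boolean circuit decides whether $\varphi\ge0$ at the points of $\Omega$ with coordinates in $\mathbb Z/128$. One can construct in polynomial time a network whose last gate is off where $\varphi\le-1$, and has value at least $2$ where $\varphi\ge1$.*

*Proof.* Let $\operatorname{cl}(s)=s^+-(s-1)^+$. Given $s\in[0,2^n)$, compute $\operatorname{cl}(10(s-2^l))$ and subtract $2^l$ times this number from $s$, successively for $l=n-1,\dots,0$. If the fractional part of $s$ is at least $1/10$, this produces the binary digits of $\lfloor s\rfloor$. Boolean circuits are simulated using $\operatorname{cl}(2-s-s')$ as a NAND gate.

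For $k=0,\dots,6$, extract the digits of the numbers $128(v_i+1)+k/7$. Apply the given circuit to the corresponding grid point, and apply $\operatorname{cl}$ to the result. Each coordinate spoils at most one value of $k$. Hence at least four copies evaluate the circuit correctly, at a grid point of $\Omega$ within $1/128$ of $v$. The sum $\Sigma$ of the seven results is thus at least $4$ if $\varphi(v)\ge1$, and at most $3$ if $\varphi(v)\le-1$. The last gate is $(3\Sigma-10)^+$. □

We call such a network a *detector*. Only its last gate will be used by other gates. We now construct the network associated with $\mathcal G$.

*Detectors.* Let $o_0$ be the last gate of a detector for

$$\varphi_0(v)=20\min_{\gamma\in\mathcal G}\|h-\gamma(t)\|_\infty-3.$$

For $\iota=(p,i,l)$, with $0\le p\le3$, $1\le i\le r$ and $0\le l\le\ell$, let $\mathcal A_\iota$ be the set of nodes $(k,\gamma(k))$ such that $k\equiv p\pmod 4$ and the binary digit of $\gamma_i(k)$ of weight $2^l$ is $1$. Let $o_\iota$ be the last gate of a detector for

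$$\varphi_\iota(v)=2\min\{3,\operatorname{dist}_\infty(v,\mathcal A_\iota)\}-4.$$

The signs of these functions are found by testing the boundedly many integer points near $v$ for being nodes. So Lemma 3.1 applies.

*Clocks.* Start from $s=t-p+4$ and replace $s$ by $s-2(s-2^l)^+$ for $l=\ell,\dots,1$. These foldings preserve the distance to $4\mathbb Z$ and end in $[0,2]$. They give the signal

$$\chi_p=1-\operatorname{dist}(t,p+4\mathbb Z).$$

Clock gates involve only $t$ and earlier clock gates.

*Channels.* These are the gates $g_\iota=(\chi_p-o_\iota)^+$. We set

$$U_i=h_i-\sum_{p,l}2^lg_{(p,i,l)}.$$

*Walls, plateau, and top.* With $\sigma=1/(40(N+1))$, define

$$
\begin{aligned}
T&=\sum_i\big(U_i^++(-U_i)^+\big)+o_0,\\
P&=\tfrac1{40}+\sigma\big(t+(h_1-t)^++(-h_1-t)^+\big),\\
F&=T-(T-P)^+ .
\end{aligned}\tag{3}
$$

The new gates in these three lines are the wall gates, the plateau gates, and the top gate. On $\Omega$ we have $\frac1{40}\le P\le\frac1{20}$ and $F=\min(T,P)$.

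Below, $O(\delta^k)$ denotes a quantity bounded in modulus by $\Lambda\delta^k$, where $\Lambda$ is an integer computable in polynomial time from $N$ and the network alone. "For small $\delta$" means for $0<\delta\le1/\Lambda$, with such a $\Lambda$. All these bounds come from linear recursions of length at most $m$, and are uniform in $v$ and $\theta$.

LEMMA 3.2. *Let $\gamma\in\mathcal G$, let $v\in\Omega$, and let $\theta$ be a slope vector at $v$. Set $\Delta=\|h-\gamma(t)\|_\infty$.*

(i) *If $\Delta\le1/5$, then for each $\iota$ one of $o_\iota,g_\iota$ is off. Moreover $U=h-\gamma(t)$ and $D_hg_\iota=0$.*

(ii) *If $\Delta\le2\eta$, then $o_0$ and the top gate are off, and*

$$DF=\sum_i\zeta_iDU_i,\qquad D_hF=\zeta,\tag{4}$$

*where $\zeta_i$ is the slope of $U_i^+$ minus that of $(-U_i)^+$. If also $\Delta>\eta$, then $\|\zeta\|_\infty=1$.*

(iii) *Suppose that the family is simple and $\Delta>\eta$. Let $s$ be the sign of $h-\gamma(t)$. Then either $sD_hF\ge\sigma'$, or both $t>0$ and $D_tF\ge\sigma'$. Here $\sigma'>0$ and $1/\sigma'=O(1)$.*

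*Proof.* (i) If $\chi_p<-\eta$, then $g_\iota$ is off. Otherwise $|t-k|\le1+\eta$ for some $k\equiv p\pmod4$. If $0\le k\le N$ and $(k,\gamma(k))\in\mathcal A_\iota$, this node is within $3/2$ of $v$. Then $o_\iota$ is off and $g_\iota=(1-|t-k|)^+$.

In the remaining case, each point of $\mathcal A_\iota$ either has abscissa at least $3-\eta$ away from $t$, or has abscissa $k$ and lies on another path. Thus $o_\iota\ge2$ and $g_\iota$ is off.

Summing the digits gives

$$h-U=\sum_k\gamma(k)(1-|t-k|)^+=\gamma(t).$$

Since $D_h\chi_p=0$, we also get $D_hg_\iota=0$.

(ii) The gate $o_0$ is off because $\Delta\le1/10$. By (i), $T\le4\eta<P-\eta$, so the top gate is off. This gives (4). If $|U_i|>\eta$, one of its wall gates is on and the other is off.

(iii) We have $DF=\omega DT+(1-\omega)DP$ with $\omega\in[0,1]$. Suppose $\omega>0$. Then $T\le P+\eta<1/10$, so $o_0<2$ and $\Delta<1/5$. By (i), $\Delta=|U|\le T<1/10$, so $o_0$ is off. Hence $sD_hT=1$.

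Since $|\gamma(t)|\le t$, the plateau gate $(-sh-t)^+$ is off. If $\vartheta$ is the slope of the other plateau gate, then $DP=\sigma(1-\vartheta,s\vartheta)$. Choose $\Lambda=O(1)$ bounding $|D_tT|$. Then

$$sD_hF=\omega+(1-\omega)\sigma\vartheta,\qquad D_tF\ge-\Lambda\omega+(1-\omega)\sigma(1-\vartheta).$$

Therefore $(\Lambda+1)sD_hF+D_tF\ge\sigma$. If $t=0$, then $\vartheta=1$ and $sD_hF\ge\sigma$. Take $\sigma'=\sigma/(\Lambda+2)$. □

We next add the terms that make the kinks convex. Let the integer $W\ge1$ bound all $|W_{ji}|$, and set

$$\kappa_j=(4mW^2+1)^{m-j},\qquad\text{so that}\qquad 4mW^2\sum_{k>j}\kappa_k<\kappa_j.\tag{5}$$

Let $\mathcal C$ be the set of clock and channel gates. Define

$$H_1=\sum_{j\in\mathcal C}\kappa_jz_j,\qquad H_2=\sum_{j=1}^m\kappa_jz_j,\qquad G=F+\delta^2H_1+\delta^3H_2.$$

Given a slope vector, the *adjoint* of a signal $Y=Y^0+u^Tv+\sum_jY_jz_j$ is defined by backward recursion:

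$$\lambda_j(Y)=Y_j+\sum_{k>j}W_{kj}\theta_k\lambda_k(Y).\tag{6}$$

It is linear in $Y$, and the chain rule reads

$$DY=u+\sum_j\theta_j\lambda_j(Y)u_j.\tag{7}$$

Expanding (6) writes $\lambda_j(Y)$ as a sum over chains of gates leading from $j$ to $Y$. A chain contributes zero if it meets an off gate after $j$.

LEMMA 3.3. *Let $\gamma\in\mathcal G$ and $\|h-\gamma(t)\|_\infty\le\eta$. The following hold for small $\delta$.*

(i) *If a slope vector satisfies $\|D_hG\|_\infty\le\delta^3$, then $D_tG=O(\delta^2)$, and $\lambda_j(G)\ge\delta^3/2$ for every gate $j$ that is not off.*

(ii) *If $v$ is a node, one can compute a slope vector with $D_hG=0$, such that $\theta_j=1$ whenever $a_j(v)>0$ and $\theta_j=0$ whenever $a_j(v)<0$.*

*Proof.* (i) By Lemma 3.2(i), $D_hH_1=0$. Hence (4) gives

$$\zeta=D_hG-\delta^3D_hH_2=O(\delta^3),$$

and then $D_tG=O(\delta^2)$.

If $|Y_j|\le\kappa_j$ for all $j$, backward induction using (5) gives $|\lambda_j(Y)-Y_j|\le\kappa_j/2$. Thus $\lambda_j(H_2)\ge1/2$ for all $j$, and $\lambda_j(H_1)\ge1/2$ for $j\in\mathcal C$.

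Let $j\in\mathcal C$. The top gate is off, so every contributing chain from $j$ to $F$ ends at a wall gate. Hence $\lambda_j(F)=\sum_i\zeta_i\lambda_j(U_i)=O(\delta^3)$, and

$$\lambda_j(G)\ge\delta^2/2+O(\delta^3)\ge\delta^3/2.$$

Now let $j\notin\mathcal C$ be a gate that is not off. If $j$ is a wall gate, then $\lambda_j(F)=1$ and $\lambda_j(H_1)=0$. If $j$ is a plateau gate, both adjoints vanish, because $j$ feeds only the top gate. If $j$ belongs to a detector, they vanish again: every chain from $j$ to $F$ or $H_1$ contains $o_0$, or contains both $o_\iota$ and $g_\iota$ for some $\iota$, and so meets an off gate after $j$. In all three cases $\lambda_j(G)\ge\delta^3\lambda_j(H_2)\ge\delta^3/2$.

(ii) At a node, the wall gates have argument zero. For every other gate, take $\theta_j=1$ if $a_j(v)>0$ and $\theta_j=0$ otherwise. If $j,j'$ are the gates $U_i^+,(-U_i)^+$, then

$$D_{h_i}G=(1+\delta^3\kappa_j)\theta_j-(1+\delta^3\kappa_{j'})\theta_{j'}+O(\delta^3).$$

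The last term does not depend on the wall slopes. We cancel it by a suitable choice of $\theta_j,\theta_{j'}\in[0,1]$. □

## 4. A quadratic function with regular stationary points.

We now regard $z$ as an independent variable and introduce $w\in\mathbb R^m$. Choose successively integers $Z_j=O(1)$ such that $|a_j(v,z)|\le Z_j-2$ whenever $v\in\Omega$ and $0\le z_i\le Z_i$ for $i<j$. The variable $\xi=(v,z,w)$ ranges over the box

$$B_0=\{\xi\ ;\ v\in\Omega,\ 0\le z_j,w_j\le Z_j\text{ for all }j\}.$$

Fix a path $\gamma\in\mathcal G$ whose first node $v^0=(0,\gamma(0))$ is known. Let $\theta^0$ be the slope vector of Lemma 3.3(ii) at $v^0$, and let $\lambda^0$ be the corresponding adjoint of $G$. Set

$$\rho_j=\kappa_j/\delta,\qquad \tilde a_j=a_j(v,z)+\theta^0_j\lambda_j^0/\rho_j .$$

The added constant is $O(\delta)$. Its purpose is to provide an exact warm start. Define

$$E(\xi)=G(v,z)+\sum_j\rho_j\Big[\tfrac12(z_j-w_j-\tilde a_j)^2+z_jw_j\Big].\tag{8}$$

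Let $\xi^0$ be the point with $v=v^0$, $z_j=a_j(v^0)^+$ and $w_j=(-a_j(v^0))^+$.

PROPOSITION 4.1. *The following hold for small $\delta$.*

(i) *$\nabla^2E$ has at most $r+1$ negative eigenvalues.*

(ii) *$\partial_tE(\xi^0)=O(\delta^2)$, and $\partial_tE(\xi^0)e^1\in\nabla E(\xi^0)+N_{B_0}(\xi^0)$.*

(iii) *Let $\xi\in B_0$ and $y\in\nabla E(\xi)+N_{B_0}(\xi)$, where $|y_t|\le\delta$ and all other components of $y$ have modulus at most $\delta^4$. Suppose that the family is simple, or that $\|h-\gamma(t)\|_\infty\le2\eta$. Then*

$$\|h-\gamma(t)\|_\infty\le\eta,\qquad\partial_tE(\xi)=O(\delta^2),$$

*and $\nabla^2E$ is positive semidefinite on the subspace*

$$\{e\ ;\ e_i=0\text{ whenever }\partial_iE(\xi)\ne y_i\}.\tag{9}$$

*Proof.* (i) For a direction $e=(\dot v,\dot z,\dot w)$, with $\dot a_j$ the corresponding variation of $a_j$, we have

$$e^T\nabla^2E\,e=\sum_j\rho_j\big[(\dot z_j-\dot w_j-\dot a_j)^2+2\dot z_j\dot w_j\big].\tag{10}$$

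The bracket equals $(\dot w_j+\dot a_j)^2+\dot z_j^2-2\dot z_j\dot a_j$, which is at least $\frac12\dot z_j^2-2\dot a_j^2$. If $\dot v=0$, then $\dot a_j^2\le mW^2\sum_{i<j}\dot z_i^2$. By (5), the form (10) is nonnegative on this subspace of codimension $r+1$.

For the other two points, given a vector $y$, write

$$\mu_j=\rho_j(\tilde a_j-z_j+w_j),\qquad \tilde\lambda_j=G_j-y_{z_j}+\sum_{k>j}W_{kj}\mu_k,\tag{11}$$

where $G_j$ is the coefficient of $z_j$ in $G$. Differentiating (8) gives

$$
\begin{aligned}
\partial_{z_j}E-y_{z_j}&=\rho_j(z_j-\tilde a_j)+\tilde\lambda_j,\\
\partial_{w_j}E-y_{w_j}&=\rho_j(w_j+\tilde a_j)-y_{w_j},\\
\nabla_vE&=\nabla_vG(v,z)+\textstyle\sum_j\mu_ju_j .
\end{aligned}\tag{12}
$$

(ii) At $\xi^0$, with $y=0$ in (11), we get $\mu_j=\theta_j^0\lambda_j^0$ and $\tilde\lambda=\lambda^0$. By (7), $\nabla_vE=DG$. So $\nabla_hE=0$, and $\partial_tE=O(\delta^2)$ by Lemma 3.3. Also

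$$\partial_{z_j}E=\rho_jw_j+(1-\theta^0_j)\lambda^0_j,\qquad \partial_{w_j}E=\rho_jz_j+\theta^0_j\lambda^0_j .$$

The first derivative vanishes if $z_j>0$, and the second if $w_j>0$. Both are nonnegative. Indeed, $\lambda^0_j>0$ if gate $j$ is not off, while an off gate has $\theta_j^0=0$, $\rho_jw_j\ge\eta/\delta$ and $\lambda^0_j=O(1)$.

(iii) We proceed in three steps.

(a) *The optimality system defines a slope vector.* We show by backward induction that $\mu_j$ lies between $y_{w_j}$ and $\tilde\lambda_j$. If this holds for all $k>j$, then (11) gives

$$|\tilde\lambda_j|\le(1+\max_k|G_k|)(W+1)^{m-j}=O(1).$$

Since $|\tilde a_j|\le Z_j-1$ and $\rho_j\ge1/\delta$, the first expression in (12) would be positive at $z_j=Z_j$, and the second at $w_j=Z_j$. So these upper bounds are inactive, and stationarity gives

$$z_j=(\tilde a_j-\tilde\lambda_j/\rho_j)^+,\qquad w_j=(y_{w_j}/\rho_j-\tilde a_j)^+.\tag{13}$$

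Thus

$$\mu_j=\min(\rho_j\tilde a_j,\tilde\lambda_j)+(y_{w_j}-\rho_j\tilde a_j)^+.$$

As a function of $\rho_j\tilde a_j$, this equals $y_{w_j}$ below both $y_{w_j}$ and $\tilde\lambda_j$, equals $\tilde\lambda_j$ above both, and is affine in between. This completes the induction.

By (13), $z_j=a_j(v,z)^++O(\delta)$. Forward induction then gives $\tilde a_j=a_j(v)+O(\delta)$. Hence $\rho_j\tilde a_j$ is strictly above both $y_{w_j}$ and $\tilde\lambda_j$ if gate $j$ is on at $v$, and strictly below both if it is off. There is therefore a slope vector $\theta$ at $v$ such that

$$\mu_j=\theta_j\tilde\lambda_j+(1-\theta_j)y_{w_j}.$$

Comparing (11) and (12) with (6) and (7), we obtain

$$\tilde\lambda=\lambda(G)+O(\delta^4),\qquad \nabla_vE=DG+O(\delta^4)=DF+O(\delta^2).\tag{14}$$

(b) *The point is near the path.* Let $\Delta=\|h-\gamma(t)\|_\infty$, and suppose that $\Delta>\eta$. If $\Delta\le2\eta$, the bounds on $h$ are inactive. Then $D_hF=O(\delta^2)$, contrary to Lemma 3.2(ii).

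Otherwise the family is simple. Write $y_v=\nabla_vE+\nu$ with $\nu\in N_\Omega(v)$, and let $s$ be the sign of $h-\gamma(t)$. We have $s\nu_h\ge0$, and $\nu_t\ge0$ if $t>0$. By (14), $sD_hF\le O(\delta^2)$, and $D_tF\le O(\delta)$ if $t>0$. This contradicts Lemma 3.2(iii). So $\Delta\le\eta$.

(c) *Curvature.* The bounds on $h$ are now known to be inactive, so $D_hG=O(\delta^4)$ and Lemma 3.3(i) applies. It gives $\partial_tE=O(\delta^2)$.

Suppose that the first two expressions in (12) both vanish for some $j$. Then

$$\tilde\lambda_j\le\rho_j\tilde a_j\le y_{w_j}\le\delta^4.$$

If gate $j$ is off, the first inequality is false by (a). If it is not off, then $\tilde\lambda_j\ge\delta^3/2+O(\delta^4)>\delta^4$, again a contradiction. Hence every direction in (9) satisfies $\dot z_j\dot w_j=0$ for all $j$, and (10) is a sum of squares. □

## 5. Hardness of the step.

We first rescale. Let $\varepsilon\in(0,\frac12]$ and $R=5/\varepsilon$. Introduce the variables

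$$d_1=t/N,\qquad d_i=\delta^3(\xi_i-\xi_i^0)\quad(i\ge2).$$

Let $B$ be the image of $B_0$, and set $q_0(d)=(R/\delta)E(\xi)$. Then

$$\partial_1q_0=(RN/\delta)\,\partial_tE,\qquad \partial_iq_0=(R/\delta^4)\,\partial_iE\quad(i\ge2).\tag{15}$$

Choose a rational $\delta$ of polynomial size, small enough that Proposition 4.1 holds, that $B$ has diameter at most $2$, and that the estimates $\partial_tE=O(\delta^2)$ in the proposition imply $|\partial_1q_0|\le\varepsilon/4$. Define

$$q(d)=q_0(d)+\tfrac12\|d\|^2-\big(1+\partial_1q_0(0)\big)d_1 .$$

The Hessian $M$ of $q$ has at most $r+1$ negative eigenvalues. By Proposition 4.1(ii), $0$ is stationary for $Q_\alpha(-e^1)$. Moreover $\partial_1q(0)=-1$, and $d_1$ is at its lower bound there. Hence $\operatorname{res}_\alpha(0)=1$.

LEMMA 5.1. *Let $d$ be stationary for $Q_\alpha(y)$, with $0\le\alpha\le1/\varepsilon$ and $\|y\|\le1/\varepsilon$, and let $(t,h)$ correspond to $d$. Suppose that the family is simple, or that $\|h-\gamma(t)\|_\infty\le2\eta$. Then:*

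(i) *$\|h-\gamma(t)\|_\infty\le\eta$.*

(ii) *$e^T(M+\alpha I)e\ge(1+\alpha)\|e\|^2$ for every $e$ vanishing on the coordinates with positive multiplier. In particular, $d$ is regular.*

(iii) *If $\|y\|\le1-\varepsilon$, then $t\ge\varepsilon^2N/3$.*

*Proof.* The vector

$$\hat y=y+(1+\partial_1q_0(0))e^1-(1+\alpha)d$$

belongs to $\nabla q_0(d)+N_B(d)$, and $\|\hat y\|\le3/\varepsilon+4\le R$. By (15), Proposition 4.1(iii) applies. This gives (i), (ii), and $|\partial_1q_0(d)|\le\varepsilon/4$.

For (iii) we may assume $d_1<1$. Then $\hat y_1\le\partial_1q_0(d)\le\varepsilon/4$, so

$$(1+\alpha)d_1=y_1+1+\partial_1q_0(0)-\hat y_1\ge\varepsilon/2.$$

Since $1+\alpha\le3/(2\varepsilon)$, we get $d_1\ge\varepsilon^2/3$. □

The next lemma is a form of the mountain pass principle.

LEMMA 5.2. *If all stationary points of a quadratic function $\psi$ on a box $B$ are regular, then there is exactly one.*

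*Proof.* A regular stationary point is a strict local minimizer. It is determined by the set of bounds with positive multiplier, so there are finitely many.

Let $\Phi$ be the projected gradient map with stepsize $1/(1+\|\nabla^2\psi\|)$. It is 2-Lipschitz, its fixed points are the stationary points, and

$$\psi(\Phi(d))\le\psi(d)-\tfrac12\|\Phi(d)-d\|^2.$$

Along each orbit the steps tend to zero and all limit points are stationary. Each orbit therefore converges.

Let $\bar d$ be stationary. Choose $\varrho>0$ so that $\bar d$ is the only stationary point, and the only minimizer of $\psi$, among the points of $B$ within distance $2\varrho$ of it. Consider the points $d\in B$ with $\|d-\bar d\|<\varrho$ and

$$\psi(d)<\inf\{\psi(d')\ ;\ d'\in B,\ \varrho\le\|d'-\bar d\|\le2\varrho\}.$$

They form a relatively open neighborhood of $\bar d$ that is invariant under $\Phi$, so their orbits converge to $\bar d$. By continuity of $\Phi$, the basin of $\bar d$ is open in $B$. The basins partition the connected set $B$, so there is only one. □

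*Proof of Theorem* 2.1. (a) *A reversible line.* Choose $n$ minimal with $2^n\ge L$, and redefine $s_i=s_L$ for $i>L$. Following [3], we define sequences of moves on finite sets of integers. The sequence $\Pi_0(p)$ toggles the element $p+1$. The sequence $\Pi_{j+1}(p)$ consists of $\Pi_j(p)$, then $\Pi_j(p+2^j)$, then $\Pi_j(p)$ in reverse order.

Start from $\{0\}$, and let $X_i$ be the set obtained after $i$ moves of $\Pi_n(0)$, for $0\le i\le L':=3^n$. Induction on $n$ shows the following:

- $|X_i|\le n+2$ and $X_{L'}=\{0,2^n\}$.
- An element $p$ is toggled only while $p-1$ is present.
- $X_i$ is computable in polynomial time from the ternary digits of $i$.

Concatenate the strings $s_p$, $p\in X_i\setminus\{0\}$, in increasing order of $p$, and pad with zeros to a fixed length $n'$. Let $k_i$ be the integer so represented, plus $i2^{n'}$. Then

$$0=k_0<k_1<\dots<k_{L'}<K:=(L'+1)2^{n'}.$$

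Using $V$, we can recognize the numbers $k_i$. Using $S$, we can compute both neighbors $k_{i\pm1}$ from $k_i$, when they exist. The number $k_{L'}$ reveals $s_L$.

(b) *A simple family.* Let $N$ be the least power of two with $N\ge3K/\varepsilon^2$. For integers $k\in[0,N]$ set

$$\gamma(k)=\min_i|k-k_i|,$$

and interpolate linearly. An integer $h\ge0$ equals $\gamma(k)$ iff one of $k\pm h$ is some $k_i$ whose neighbors are at distance at least $h$ from $k$. This is decidable in polynomial time. So $\{\gamma\}$ is a simple family, and

$$\gamma(t)=t-k_{L'}\quad\text{for }t\ge K.\tag{16}$$

(c) *Conclusion.* Construct $q$ and $B$ from this family. Points (i) and (iii) were established above. By Lemmas 5.1 and 5.2, $Q_\alpha(y)$ has a unique stationary point for $\|y\|\le1/\varepsilon$, and this point is regular.

The point is continuous in $y$, because its graph is closed and $B$ is compact. Once the bounds with positive multiplier are fixed, it is an affine function of $y$, with Lipschitz constant at most $1/(1+\alpha)$ by Lemma 5.1(ii). This proves (ii).

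If $\operatorname{res}_\alpha(d)\le1-\varepsilon$, Lemma 5.1 gives $t\ge K$ and $|h-\gamma(t)|\le\eta$. By (16), $k_{L'}$ is the integer nearest to $t-h$. This proves (iv). □

*Proof of the lower bounds in Theorem* 2.2. (i) Apply Theorem 2.1 with $\varepsilon=\frac12$. The problems $Q_0(-(1-\tau)e^1)$, together with $d^0=0$ and a ball containing $B$, form an instance of STEP. Its solution has residual zero, and so yields $s_L$.

(ii) The following problem is PSPACE-hard [3], [9]: given circuits for a permutation $\pi$ of $\{0,\dots,2^n-1\}$ and for its inverse, a point $s_0$, and $L\ge1$ in binary, compute $\pi^L(s_0)$.

With each $s$ we associate a path in $\mathbb R^2$. Put $x_i=10\pi^i(s)$ and start at $(x_0,x_{-1})$. There are $L$ phases, numbered from $0$, each of duration $10\cdot2^n$. In phase $i$, one coordinate rests at $x_i$. The other moves at unit speed from $x_{i-1}$ to $x_{i+1}$ and then waits. The two coordinates exchange roles from one phase to the next. After time $K=10\cdot2^nL$ the path is constant. Let $N$ be the least power of two with $N\ge12K$.

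The resting coordinate keeps distinct paths at distance at least $10$. It also determines $x_{i\pm1}$, so nodes can be recognized in polynomial time. We thus have a family of paths with $r=2$. Construct $q$ and $B$ with $\varepsilon=\frac12$, taking for $\gamma$ the path of $s_0$. Then $M$ has at most three negative eigenvalues.

Consider the problems $Q_0(-(1-\tau)e^1)$. We claim that $d(0)=0$ extends to a continuous branch of stationary points on $[0,1]$ with $\|h-\gamma(t)\|_\infty\le\eta$. By Lemma 5.1(ii), any such branch is regular and 1-Lipschitz in $\tau$. It therefore extends to the closure of its interval of definition. At a right endpoint $\tau<1$, Theorem 1.1 extends it further. By continuity the extension initially satisfies $\|h-\gamma(t)\|_\infty\le2\eta$, and Lemma 5.1(i) improves this bound to $\eta$. The claim follows.

This is an instance of BRANCH. At $\tau=1$, Lemma 5.1(iii) gives $t\ge N/12\ge K$. Rounding $h$ then yields $x_L=10\pi^L(s_0)$. □

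## REFERENCES

[1] T. ABBOTT, D. KANE, AND P. VALIANT, *On algorithms for Nash equilibria*, manuscript, 2004.

[2] A. A. AHMADI AND J. ZHANG, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Programming, 195 (2022), pp. 783–792.

[3] C. H. BENNETT, *Time/space trade-offs for reversible computation*, SIAM J. Comput., 18 (1989), pp. 766–776.

[4] N. BITANSKY, O. PANETH, AND A. ROSEN, *On the cryptographic hardness of finding a Nash equilibrium*, in Proc. 56th IEEE Symposium on Foundations of Computer Science, 2015, pp. 1480–1498.

[5] J. F. BONNANS AND G. LAUNAY, *Sequential quadratic programming with penalization of the displacement*, SIAM J. Optim., 5 (1995), no. 4.

[6] C. DASKALAKIS, P. W. GOLDBERG, AND C. H. PAPADIMITRIOU, *The complexity of computing a Nash equilibrium*, SIAM J. Comput., 39 (2009), pp. 195–259.

[7] A. DELIGKAS, M. FASOULAKIS, AND S. D. IOANNIDIS, *The complexity of KKT points of quadratic programs with polynomially-bounded coefficients*, arXiv:2611.03945, 2026.

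[8] A. L. DONTCHEV AND R. T. ROCKAFELLAR, *Implicit Functions and Solution Mappings*, 2nd edition, Springer, New York, 2014.

[9] D. EPPSTEIN, *The complexity of iterated reversible computation*, TheoretiCS, 2 (2023).

[10] F. FACCHINEI, A. FISCHER, AND C. KANZOW, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[11] J. FEARNLEY, P. W. GOLDBERG, A. HOLLENDER, AND R. SAVANI, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM, 70 (2022); arXiv:2011.01929.

[12] ———, *The complexity of computing KKT solutions of quadratic programs*, in Proc. 56th ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

[13] J. FEARNLEY, S. GORDON, R. MEHTA, AND R. SAVANI, *Unique end of potential line*, J. Comput. System Sci., 114 (2020), pp. 1–35.

[14] P. W. GOLDBERG, C. H. PAPADIMITRIOU, AND R. SAVANI, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Trans. Econ. Comput., 1 (2013).

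[15] N. I. M. GOULD AND D. P. ROBINSON, *A second derivative SQP method: Global convergence*, SIAM J. Optim., 20 (2010), pp. 2023–2048.

[16] P. HUBÁČEK AND E. YOGEV, *Hardness of continuous local search: Query complexity and cryptographic lower bounds*, SIAM J. Comput., 49 (2020), pp. 1128–1172.

[17] N. JOSEPHY, *Newton's method for generalized equations*, Tech. Summary Report 1965, Mathematics Research Center, University of Wisconsin-Madison, 1979.

[18] M. K. KOZLOV, S. P. TARASOV, AND L. G. KHACHIYAN, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20 (1979), pp. 1108–1111.

[19] S. M. ROBINSON, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[20] S. A. VAVASIS, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60–80.

[21] *The computational landscape of constrained cubic regularization and quadratic programming*, preprint, arXiv:2612.28880, 2026.
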